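# Restricted Totally Unimodular Matrices Fold onto Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yannakakis proved that a $[-1,0,1]$ matrix is restricted totally unimodular (RTUM) exactly when each block of its graph can be decomposed, at pairs of edges, into graphs of incidence matrices and their transposes. He also showed how to find the decomposition in linear time. We give a short proof of both statements. It rests on a normal form, obtained by repeatedly eliminating a row or column with at most two nonzero entries. The decomposition is read off from this form, which can be computed for each block by depth-first search with a stack.

## 1. Introduction

A matrix is *totally unimodular* if all its square subdeterminants are $0$, $1$ or $-1$. Commoner [C] showed that a $[-1,0,1]$ matrix has this property if its bipartite graph has no odd cycle, that is, no cycle whose entries add up to $2$ modulo $4$. Matrices satisfying this condition are called *restricted totally unimodular* (RTUM). They include the incidence matrices of directed graphs and of bipartite graphs, and the transposes of these.

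Yannakakis [Y] proved that every RTUM matrix is assembled from such examples, and gave a linear time algorithm that finds the pieces. His proof fixes a cycle and studies how the segments attached to it cross one another. His algorithm makes two coordinated depth-first searches, and its analysis constructs three disjoint paths for each way in which it can reject. Negative entries are handled by a separate transformation. Later, Conforti and Rao [CR] gave a simple recognition algorithm and showed that the larger class of strongly unimodular matrices is composed from RTUM matrices. Crama, Loebl and Poljak [CLP] decomposed that class into incidence matrices of digraphs. See [CCV] for a survey.

We derive the decomposition theorem and the linear time bound from the following normal form. *A $[-1,0,1]$ matrix is RTUM if and only if, after some rows and columns are multiplied by $-1$, the rows can be divided into groups, and the columns into groups, so that*

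1. *the submatrix formed by a row group and a column group contains at most one $1$ and at most one $-1$, and*
2. *the pairs of groups with a nonzero submatrix are the edges of a forest.*

This statement describes all the cuts of the decomposition at once, and for that reason it passes easily through an induction. No analysis of segments is needed, and negative entries require no separate treatment.

Several ingredients are familiar. Lemma 1 is essentially Commoner's observation that cycles have no chords, proved by the three-path argument of [Y]. Lemma 3 is the easy direction of the theorem in [Y]. The induction step is the bicontraction of matching theory [LP], which has also been applied to parities of circuits [FL]. Finding two-edge cuts by comparing sets of back edges is standard [JPP], [GK], and we claim no novelty for comparing such sets through counts and sums (Lemma 4). The cancellation in Lemma 6 is van der Waerden's argument for reduced words [W]. Our contribution is the normal form and the proofs based on it. The only results used without proof are the basic facts on depth-first search and blocks [T].

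In §2 we fix the terminology. In §3 we prove the normal form and the decomposition theorem. In §4 we give the algorithm, and §5 contains some closing remarks.

## 2. Definitions and preliminaries

A *matrix graph* is a bipartite graph whose two sides consist of the nodes of *type r* and of *type c*, and in which every edge $e$ has a *weight* $w(e)=\pm1$. The graph of a $[-1,0,1]$ matrix has an $r$-node for each row, a $c$-node for each column, and an edge of weight $a_{ij}$ for each nonzero entry $a_{ij}$. For the sake of the induction we allow parallel edges; two of them form a cycle.

Paths and cycles do not repeat nodes, and a path may consist of a single node. The weight of a path or cycle is the sum of the weights of its edges. A matrix graph is *RTUM* if every cycle has weight divisible by $4$. This agrees with the definition in [C], [Y]. Indeed, a cycle with $2k$ edges, $l$ of them negative, has weight $2(k-l)$, and the sign assigned to it there is $(-1)^{k+l}$. An RTUM graph is *basic* if all its $r$-nodes, or all its $c$-nodes, have degree $2$.

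We call a graph *biconnected* if it is connected, has no cutpoint, and contains a cycle. Every edge of such a graph lies on a cycle. Since each cycle lies in one block, a matrix graph is RTUM if and only if its biconnected blocks are.

A *scaling* assigns a number $\varepsilon(v)=\pm1$ to each node $v$, and gives each edge $e=(u,v)$ the new weight $w_\varepsilon(e)=\varepsilon(u)w(e)\varepsilon(v)$. It corresponds to multiplying rows and columns by $\pm1$. The weight of an edge changes, by $\pm2$, exactly when $\varepsilon$ differs at its ends. Hence, for a path $P$ from $x$ to $y$,

$$
w_\varepsilon(P)\equiv
\begin{cases}
w(P) & \text{if } \varepsilon(x)=\varepsilon(y),\\
w(P)+2 & \text{otherwise,}
\end{cases}
\pmod 4. \tag{1}
$$

For the same reason, scaling preserves the weight of every cycle modulo $4$, and so it preserves the RTUM property.

## 3. Properties of RTUM graphs

**LEMMA 1.** *A nonempty RTUM graph has a node of degree at most $2$.*

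PROOF. Let $v$ be an end of a longest path $P$, and suppose that three edges $e_1,e_2,e_3$ are incident to $v$. Their other ends $u_1,u_2,u_3$ lie on $P$; number them in their order along $P$. For $i=1,2,3$, go from $u_2$ along $P$ to $u_i$ and then through $e_i$ to $v$. Any two of these three paths form a cycle. Each has odd length, since $u_2$ and $v$ have opposite types, so each has weight $1$ or $3$ modulo $4$. Two of the weights are congruent, and the corresponding cycle has weight $2$ modulo $4$. ∎

A *folding* of a matrix graph $G$ consists of a scaling $\varepsilon$ and a map $\varphi$ from the nodes of $G$ to the nodes of a forest $F$, such that:

- **(F1)** Nodes with the same image have the same type.
- **(F2)** The ends of each edge of $G$ are mapped to the two ends of an edge of $F$, called its image.
- **(F3)** Distinct edges with the same image have opposite weights under $w_\varepsilon$.

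By (F3), at most two edges have the same image. A folding is the normal form of §1, with the sets $\varphi^{-1}(t)$ as the groups.

**LEMMA 2.** *Given a folding, let $P$ be a cycle, or a path whose ends have the same image. Then $P$ contains either zero or two edges with any given image, and $w_\varepsilon(P)=0$.*

PROOF. The image of $P$ is a closed walk in a forest, so it uses each edge an even number of times. Now apply (F3). ∎

**THEOREM 1.** *A matrix graph is RTUM if and only if it has a folding.*

PROOF. A graph with a folding is RTUM by Lemma 2. For the converse we use induction on the number of nodes, the empty graph being trivial. Let $G$ be RTUM, and let $v$ have degree at most $2$.

If $v$ has degree $0$ or $1$, take a folding of $G-v$ and set $\varepsilon(v)=1$. Map $v$ to a new node of the forest, joined to the image of the neighbor of $v$ if there is one.

Otherwise let $e=(v,x)$ and $e'=(v,y)$ be the edges at $v$. We may assume that $w(e)+w(e')=0$. If $x=y$, this holds because $e,e'$ form a cycle; if $x\ne y$, it can be arranged by scaling $y$. Form $G'$ by deleting $v$ and identifying $x$ with $y$, which have the same type. Each cycle of $G'$ either is a cycle of $G$ or becomes one when $e$ and $e'$ are added. Thus $G'$ is RTUM, and by induction it has a folding.

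Give both $x$ and $y$ the image $t$ and the value of $\varepsilon$ that the identified node has. Set $\varepsilon(v)=1$, and map $v$ to a new leaf joined to $t$. The new edge of the forest is the image of $e$ and $e'$ only, and their weights are still opposite. We have a folding of $G$. ∎

EXAMPLE. Multiplying the second row and the last column by $-1$ transforms

$$
\begin{pmatrix}1&1&1&0\\1&1&0&-1\\0&0&1&1\\0&0&1&1\end{pmatrix}
\quad\text{into}\quad
\left(\begin{array}{r|r|rr}1&1&1&0\\-1&-1&0&-1\\\hline 0&0&1&-1\\\hline 0&0&1&-1\end{array}\right).
$$

The lines show the groups of a folding onto a tree with six nodes.

We now recall the decomposition of [Y], allowing weights of both signs. Suppose that the nodes of $G$ are partitioned into sets $L$ and $M$ joined by exactly two edges, $e_1=(x_1,y_1)$ and $e_2=(x_2,y_2)$, where $x_1,x_2\in L$ have the same type. Form $\overline L$ from the graph induced by $L$ by adding a *virtual path* $p$ from $x_1$ to $x_2$ through new nodes. Form $\overline M$ in the same way, with a virtual path $q$ from $y_1$ to $y_2$. (A virtual path whose ends coincide is a cycle.) Virtual paths have length $2$ or $4$, their edges have weight $1$, and we require

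$$
w(p)+w(q)\equiv w(e_1)+w(e_2)\pmod 4. \tag{2}
$$

Replacing $G$ by $\overline L$ and $\overline M$ is a *decomposition* at $e_1,e_2$. Old nodes keep their degrees, and new nodes have degree $2$. For a $[0,1]$ matrix, (2) says that one virtual path has length $2$ and the other has length $4$. This is the condition of opposite parity in [Y].

**LEMMA 3.** *If $\overline L$ and $\overline M$ are RTUM, then so is $G$.*

PROOF. A cycle of $G$ that lies in neither $L$ nor $M$ consists of $e_1$, $e_2$, an $x_1$–$x_2$ path $P$ in $L$, and a $y_1$–$y_2$ path $Q$ in $M$. Since $P$ forms a cycle with $p$, and $Q$ with $q$, we have $w(P)\equiv-w(p)$ and $w(Q)\equiv-w(q)$ modulo $4$. The claim follows from (2). ∎

The next theorem is the decomposition theorem of [Y] (Theorem 1 there, with its extension in §6). Part (b) includes the guarantee that the decomposition makes progress.

**THEOREM 2.** *The following are equivalent for a biconnected matrix graph $G$.*

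*(a) $G$ is RTUM.*

*(b) $G$ is basic, or it can be decomposed at two edges with no common node into RTUM graphs $\overline L$ and $\overline M$, where $\overline L$ has fewer $c$-nodes of degree at least $3$ than $G$, and $\overline M$ has fewer $r$-nodes of degree at least $3$ than $G$.*

*(c) A sequence of decompositions breaks $G$ into pieces, each of which is the graph of the incidence matrix of a bipartite multigraph or of its transpose.*

PROOF. In a piece as in (c), every cycle has twice the length of a cycle of the bipartite multigraph, so the piece is RTUM. By Lemma 3, each of (b) and (c) therefore implies (a).

Assume (a), and take a folding. After discarding its unused nodes and edges, $F$ is a tree. Deleting an edge $(s,t)$ of $F$ leaves two subtrees; let $L\supseteq\varphi^{-1}(s)$ and $M\supseteq\varphi^{-1}(t)$ be their preimages. The edges between $L$ and $M$ are those with image $(s,t)$. Since every edge lies on a cycle, there are exactly two of them, $e_1=(x_1,y_1)$ and $e_2=(x_2,y_2)$, and each of $L,M$ induces a connected graph. The nodes $x_1,x_2\in\varphi^{-1}(s)$ have the same type by (F1).

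Give each virtual path length $4$ if $\varepsilon$ agrees at its ends, and length $2$ otherwise. By (F3),

$$
\varepsilon(x_1)\varepsilon(x_2)\,\varepsilon(y_1)\varepsilon(y_2)=-w(e_1)w(e_2).
$$

So the two lengths are equal exactly when $w(e_1)\neq w(e_2)$, which is (2). Thus every edge of $F$ defines a decomposition. By Lemma 2 and (1), each $x_1$–$x_2$ path in $L$ has weight congruent to $w(p)$ modulo $4$, and so forms with $p$ a cycle of weight divisible by $4$. Hence $\overline L$ is RTUM, and likewise $\overline M$.

*Proof of (b).* If $G$ is not basic, it has an $r$-node $u$ and a $c$-node $v$, both of degree at least $3$. Their images differ by (F1). Decompose at the first edge of the path in $F$ from $\varphi(u)$ to $\varphi(v)$. Then $u\in L$ and $v\in M$, which gives the required decreases. If $x_1=x_2$, then $L=\{x_1\}$ because $x_1$ is not a cutpoint, and so $u$ has degree $2$, a contradiction. In the same way $y_1\ne y_2$.

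*Proof of (c).* Carry out the decompositions for all edges of $F$ in turn. A virtual path has both ends in one group, so it does not interfere with the remaining cuts. We are left with one piece $H_t$ for each node $t$ of $F$. It consists of the independent set $\varphi^{-1}(t)$ and one virtual path for each edge of $F$ at $t$.

Suppose that the nodes of $\varphi^{-1}(t)$ have type $r$. Give the middle node of each virtual path of length $4$ the value of $\varepsilon$ opposite to that of its ends. Every $c$-node of $H_t$ now has exactly two neighbors, with opposite values of $\varepsilon$, and all edges of $H_t$ have weight $1$. So $H_t$ is the graph of the incidence matrix of a multigraph with bipartition given by $\varepsilon$. For type $c$ we obtain a transpose. ∎

Incidence matrices of directed graphs and their transposes are also RTUM. By Lemma 3 they may be admitted as pieces in (c), as they are in [Y], without affecting the equivalence.

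The tree $F$ with the pieces $H_t$ is a *decomposition tree* in the sense of [Y, §4]. Types alternate along its edges, and every node of $G$ lies in exactly one piece, where it keeps its degree. A virtual path has coinciding ends only when a single node of degree $2$ is split off. Such steps may be omitted if desired; the node then stays in the adjacent piece, which remains basic.

## 4. Recognition of RTUM graphs

The blocks of a graph can be found in linear time [T], so let $G$ be biconnected. Take a depth-first search tree with an arbitrary root $\rho$. Direct the tree edges from father to son, and the back edges from descendant to ancestor. The fundamental cycle $C_f$ of a back edge $f$ then starts at the head of $f$, descends the tree, and ends with $f$. We say that $g$ is *above* $e$ if $g$ lies on the tree path from $\rho$ to the tail of $e$.

For any edge $e$, let $K(e)$ be the set of back edges $f$ with $e\in C_f$. It is nonempty because $G$ is biconnected. Define the *key* of $e$ to be the pair

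$$
\sum_{f\in K(e)}\bigl(1,\ \text{depth of the head of } f\bigr).
$$

All keys can be computed in linear time. The key of a back edge is its own term in this sum. Add that term at the tail of the back edge and subtract it at the head. The key of a tree edge is then the total over the subtree that the edge enters.

**LEMMA 4.** *If $g$ is above $e$ and they have the same key, then $K(g)=K(e)$.*

PROOF. Let $z$ be the head of $g$. The set $K(g)$ consists of the back edges that go from the subtree of $z$ to a proper ancestor of $z$. Every member of $K(e)$ has its tail in that subtree. So every member of $K(e)-K(g)$ has its head in the subtree too, strictly deeper than the head of any member of $K(g)-K(e)$. These two differences have the same size and the same sum of depths. Hence both are empty. ∎

The algorithm assigns to each node $v$ a sign $\varepsilon(v)$ and a stack $S(v)$ of edges from the tree path to $v$. Going down the tree, it cancels an edge against the top of the stack whenever their keys agree.

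```
S(ρ) ← empty stack;  ε(ρ) ← 1;
for each edge e, directed from u to v, in the order of the search do
begin
   if S(u) is nonempty and its top edge g has the same key as e
      then begin S ← S(u) with g removed;  σ ← −1 end     [e pops g]
      else begin S ← S(u) with e on top;   σ ← +1 end     [e pushes]
   if e is a tree edge
      then begin S(v) ← S;  ε(v) ← σ·ε(u)·w(e) end
      else if S(v) ≠ S or ε(u)·w(e)·ε(v) ≠ σ then reject
end;
accept
```

Stacks are not copied. They are stored as the nodes of a rooted tree $F$, whose root is the empty stack and in which the father of a stack is obtained by removing its top edge. A push creates a new son, a pop moves to the father, and two stacks are compared as pointers. Each edge therefore takes constant time.

**LEMMA 5.** *If the algorithm accepts, then $\varepsilon$ and the map $v\mapsto S(v)$ form a folding of $G$.*

PROOF. The height of $S(v)$ has the parity of the depth of $v$, which gives (F1). Property (F2) holds by construction for tree edges and has been checked for back edges.

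The edge of $F$ created when $g$ pushes is the image of $g$ and of the edges that pop $g$. Under $w_\varepsilon$ the former has weight $1$ and the latter have weight $-1$. For (F3), it remains to show that two distinct edges $e,e'$ cannot both pop $g$. If they did, Lemma 4 would give $K(e)=K(g)=K(e')$. Then $e$ and $e'$ lie on a common fundamental cycle, so one of them, say $e$, is above the other. But $g$ is removed at $e$ and occurs in no stack further down the tree, so $e'$ cannot pop it. ∎

**LEMMA 6.** *If $G$ is RTUM, then the algorithm accepts.*

PROOF. Consider a back edge $f$, and let $e_1,\dots,e_k=f$ be the edges of $C_f$ in order. Let $S_0$ be the stack at the head of $f$, and $S_i$ the stack computed for $e_i$. We first show that $S_k=S_0$.

No $e_i$ pops an edge $g$ of $S_0$. Indeed, $g$ is above $e_i$ and $f\in K(e_i)-K(g)$, so their keys differ by Lemma 4. Thus $S_0$ is the bottom part of $S_k$, and it suffices to show that the two stacks have the same height.

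Replace the edges in each stack by their keys. This gives a word in which consecutive letters are different. An edge with key $\kappa$ acts on the word by deleting the last letter if it is $\kappa$, and appending $\kappa$ otherwise. On such words, performing this operation twice in succession has no effect.

By Theorem 1, $G$ has some folding. It maps $C_f$ to a closed walk in a forest, and such a walk can be erased by repeatedly removing two consecutive steps along the same edge. Edges with the same image lie on the same cycles by Lemma 2, so they have the same key. The operations of $e_1,\dots,e_k$ therefore cancel in pairs, and $S_k=S_0$.

It follows that $C_f$ has as many pushes as pops, so its values of $\sigma$ add up to $0$. On tree edges $w_\varepsilon$ equals $\sigma$. If they differed on $f$, we would have $w_\varepsilon(C_f)=\pm2$, which is impossible in an RTUM graph. Hence $f$ passes both tests. ∎

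**THEOREM 3.** *Given an $n\times m$ $[-1,0,1]$ matrix by the list of its nonzero entries, one can decide in $O(n+m)$ time whether it is RTUM and, if it is, construct a decomposition tree for each biconnected block of its graph. Operations on integers of $O(\log(n+m))$ bits are counted as single steps.*

PROOF. Repeated use of Lemma 1 shows that an RTUM matrix has at most $2(n+m)$ nonzero entries, so we reject any longer list. Otherwise we run the algorithm on each biconnected block. By Lemmas 5 and 6 and Theorem 1, it accepts exactly the RTUM blocks, and it returns a folding of each. The pieces $H_t$ are obtained from the folding as in the proof of Theorem 2, with constant work for each node and edge. ∎

## 5. Conclusions

The decomposition of RTUM matrices follows from two facts: there is always a row or column with at most two nonzero entries, and eliminating it preserves the class. Reversing the eliminations builds a forest, whose edges are the cuts of the decomposition. The algorithm does not need to perform the eliminations, since the mere existence of a folding ensures that greedy cancellation along a search tree succeeds.

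In [Y, §5] the decomposition is applied to reduce $0,1$ programs with RTUM constraints to $b$-matching and maximum flow. We have not reproved that application.
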